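# Permanent Deception of Linear-Quadratic Learners: Exact Limits for a Defender That Measures the Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who knows its own dynamics can mislead an adversary that learns a linear-quadratic attack from data. We ask how much of this advantage survives when the adversary never stops learning and the defender's average power must vanish. The plant is linear, has nondegenerate process noise, and admits an optimal attack. The adversary knows neither system matrix and has regret of order at most $T^\alpha$, where $1/2<\alpha<1$. The defender knows the plant and the adversary's weights, measures the attack input, and has an energy budget of order $T^\alpha$.

We determine exactly which attack gains the defender can impose on all such learners. They are parametrized by the Riccati equation of a zero-sum game, and each is imposed by a static law. Conversely, one least-squares learner confines every strategy within the budget, including nonlinear and adaptive ones, to these gains. If the defender has no more inputs than the adversary and its budget applies to each input direction, the lowest long-run payoff it can enforce equals the value of the classical min-max game. If the adversary knows its input matrix, or the defender measures only the state, a suitable learner recovers the optimal attack against any such budget.

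## I. Introduction

Deception turns an information advantage into a defense. An opponent that must learn how a system responds can be shown the wrong response, and will then optimize against a system that does not exist. Worst-case control [2] forgoes this possibility, since it prepares for an opponent who already knows everything.

Fotiadis, Kanellopoulos, Vamvoudakis and Topcu [1] developed this idea for linear-quadratic (LQ) attacks. While the adversary collects data, their defender applies a feedback $u=\Lambda x$. The adversary sees a different linear system and learns the wrong gain, whichever algorithm it uses. They compute $\Lambda$ by an iteration that, under suitable conditions, reaches a stationary point of a Riccati-constrained problem.

Two basic questions remain. The first is whether deception can last. If $\Lambda$ is switched off, an adversary that keeps learning recovers. If it is left on, a noisy plant consumes deceptive energy at a constant rate. The second question is what deception is worth: how well can the best of all causal strategies do, and how does that compare with worst-case control?

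We answer both questions for a defender that also measures the attack input $a$, facing an adversary that does not know its own input matrix. The defender applies $u=M(a-Kx)$, which acts only when the adversary departs from a target gain $K$. For the right $K$, the system that the adversary sees has $K$ as its optimal attack. The adversary converges to $K$, and the deceptive input fades together with its exploration. The condition on $K$ turns out to be the Riccati equation of the zero-sum LQ game, with $MR^{-1}M^{\mathrm T}$ in place of the defender's inverse control weight. We then prove that no other strategy with the same budget achieves more.

### Related work

Poisoning of LQ learners has been studied for batch data [3], for falsified costs [4], and as a means of destabilizing data-driven synthesis [5]. Attacks of sublinear cost on no-regret learners are known for bandits [6] and Markov decision processes [7]. The closest converse we know is [8], which characterizes when reward poisoning can force a policy at sublinear cost in linear Markov decision processes. The principle of paying only when the learner leaves the target comes from this literature. In our problem the manipulation enters through the dynamics, along one unbounded trajectory, and the characterization is exact in the leading constant of the energy.

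The affine law that we use has the form of an incentive strategy in Stackelberg games [9]. Models that reproduce the true closed loop under their own optimal gain are a classical obstruction in adaptive control [10], [11], and related perturbations underlie regret lower bounds [12], [13]. We call such models self-confirming, borrowing the term from [14]. To our knowledge, their parametrization by the game Riccati equation is new, as is the resulting minimax theorem. Our proofs use the least-squares estimate of [15], the determinant-doubling argument of [16], and the idea of dynamic watermarking [17].

Our contributions are as follows. All of them assume nondegenerate noise and the existence of the nominal optimal attack.

1. We parametrize all self-confirming gains and show that each can be imposed forever, at an energy bounded by a constant times the learner's regret (Theorems 1 and 2).
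2. For regret and energy of order $T^\alpha$, $1/2<\alpha<1$, we prove a matching converse over all causal strategies (Theorem 3). This gives the exact set of sustainable gains and the exact value of deception (Theorem 4).
3. We show that at these budgets the defender's measurement of the attack and the adversary's ignorance of its input matrix are both necessary (Proposition 1).

*Structure:* Sections II and III give preliminaries and the problem. Section IV designs the deception, and Section V proves its optimality. Section VI discusses the assumptions, Section VII gives examples, and Section VIII concludes. Proofs are in the Appendix.

## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_R^2=v^{\mathrm T}Rv$. The weights $Q\succ0$ and $R\succ0$ are fixed. A *model* is a matrix $\theta=[A'\;B']\in\mathbb R^{n\times(n+m_a)}$, and $z$ is the state $x$ stacked on the attack $a$. We omit $dt$ from ordinary time integrals.

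**Definition 1.** The set $\Theta$ consists of the models for which the algebraic Riccati equation (ARE)
$$A'^{\mathrm T}P+PA'+Q+PB'R^{-1}B'^{\mathrm T}P=0\tag{1}$$
has a solution $P_\theta\succ0$ such that $A'+B'K_\theta$ is Hurwitz, where $K_\theta=R^{-1}B'^{\mathrm T}P_\theta$.

This solution is unique, and (1) forces $A'$ to be Hurwitz. By the implicit function theorem, $\Theta$ is open and $P_\theta,K_\theta$ are smooth in $\theta$.

Let $w$ be a Wiener process with covariance $W$, and suppose that $dx=(\theta z+e)dt+dw$ with $\theta\in\Theta$. Itô's formula and (1) give
$$\begin{aligned}&(x^{\mathrm T}Qx-|a|_R^2)\,dt+d(x^{\mathrm T}P_\theta x)\\&\quad=\big(\operatorname{tr}(P_\theta W)-|a-K_\theta x|_R^2+2x^{\mathrm T}P_\theta e\big)dt+2x^{\mathrm T}P_\theta\,dw.\end{aligned}\tag{2}$$
For $e=0$, this shows that $K_\theta$ is the optimal attack gain and that $\operatorname{tr}(P_\theta W)$ is its average payoff.

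## III. Problem Formulation

### A. Closed-Loop System

We take the system of [1] and add process noise:
$$dx=(Ax+B_uu+B_aa)\,dt+dw.\tag{3}$$
Here $x\in\mathbb R^n$, the deceptive input is $u\in\mathbb R^{m_u}$, and the attack is $a\in\mathbb R^{m_a}$. The initial state is fixed. Both inputs are locally square integrable and progressively measurable in a filtration for which $w$ is a Wiener process.

**Assumption 1.** $W\succ0$ and $[A\;B_a]\in\Theta$.

We write $P^\star$ and $K^\star$ for the ARE solution and the optimal attack gain of the true plant.

### B. The Adversary's Model and Objectives

The adversary wants to maximize the long-run value of
$$J_T=\frac1T\int_0^T\big(x^{\mathrm T}Qx-|a|_R^2\big).\tag{4}$$

**Assumption 2.** The adversary measures $x$. It does not know $A$ or $B_a$, and it does not observe $u$.

A *learner* is a causal, possibly randomized, rule that produces $a$ from the state history. When it is run on $dx=\theta z\,dt+dw$, its *regret matrix* is
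$$\mathcal R_\theta(T)=\int_0^T(a-K_\theta x)(a-K_\theta x)^{\mathrm T}.$$
By (2), the *regret* $\operatorname{tr}(R\mathcal R_\theta(T))$ is the payoff lost relative to $T\operatorname{tr}(P_\theta W)$, up to boundary terms and a local martingale.

Fix $\alpha\in(1/2,1)$. The class $\mathcal L_\alpha$ consists of the learners for which, on every $\theta\in\Theta$, almost surely
$$\mathcal R_\theta(T)\preceq(1+o(1))\,T^\alpha R^{-1}.\tag{5}$$
In particular, it contains every learner whose regret on each model is almost surely of order $\sqrt T$ up to logarithmic factors.

### C. The Defender's Model and Objectives

**Assumption 3.** The defender knows $A,B_u,B_a,Q,R$. It measures $x(t)$ and $a(t)$ without delay. It does not know which learner it faces.

The measurement of $a$ is not assumed in [1]. It is available, for example, when the attack passes through monitored actuators.

A *strategy* is any causal rule for $u$. It may be nonlinear, randomized and history dependent. A *budget* is a nonempty compact set $\mathcal B$ of positive semidefinite $m_u\times m_u$ matrices such that $S\in\mathcal B$ and $0\preceq S'\preceq S$ imply $S'\in\mathcal B$. The budget is *respected* if
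$$\operatorname{dist}\Big(T^{-\alpha}\int_0^Tuu^{\mathrm T},\ \mathcal B\Big)\to0.\tag{6}$$
For $\Gamma\succ0$, the budget $\{S\succeq0:\operatorname{tr}(\Gamma S)\le1\}$ limits the total energy, and $\{S:0\preceq S\preceq\Gamma^{-1}\}$ limits the energy in each direction. Under every budget the average power tends to zero.

A strategy is *admissible* if it respects the budget almost surely against every learner in $\mathcal L_\alpha$. A gain $K$ is *sustainable* if one admissible strategy makes
$$\frac1T\int_0^T|a-Kx|^2\to0$$
almost surely against every learner in $\mathcal L_\alpha$.

**Problem 1.** Find all sustainable gains, and the lowest long-run payoff (4) that an admissible strategy can enforce against all of $\mathcal L_\alpha$.

Assumptions 1–3 are in force throughout Sections IV and V.

## IV. Deception Design

### A. Self-Confirming Gains

Consider the law
$$u=M(a-Kx),\qquad M\in\mathbb R^{m_u\times m_a}.\tag{7}$$
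With $D=B_uM$, it turns (3) into the model
$$[A-DK\;\;\;B_a+D].\tag{8}$$
We call $K$ *self-confirming for $D$* if (8) belongs to $\Theta$ and has optimal gain $K$. This is a fixed-point condition, since $K$ appears in the model. It has a unique solution for every $D$, however large.

**Theorem 1.** *Let $[A\;B_a]\in\Theta$ and $D\in\mathbb R^{n\times m_a}$. The game ARE*
$$A^{\mathrm T}P+PA+Q+P\big(B_aR^{-1}B_a^{\mathrm T}-DR^{-1}D^{\mathrm T}\big)P=0\tag{9}$$
*has exactly one solution with $0\prec P\preceq P^\star$, and this is its stabilizing solution. The only self-confirming gain for $D$ is*
$$K=R^{-1}(B_a+D)^{\mathrm T}P,\tag{10}$$
*and $P$ is the ARE solution of the corresponding model (8). The pair $(P,K)$ is continuous in $(A,D)$.*

Write $(P_M,K_M)$ for this pair when $D=B_uM$, and $\theta_M$ for the model (8). Define
$$\begin{gathered}\mathcal M=\{M:MR^{-1}M^{\mathrm T}\in\mathcal B\},\qquad\mathcal K=\{K_M:M\in\mathcal M\},\\J_{\mathcal B}=\min_{M\in\mathcal M}\operatorname{tr}(P_MW).\end{gathered}\tag{11}$$
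Both sets are compact.

### B. Deception at Vanishing Power

Under (7) with $K=K_M$, the adversary's data are exactly those of the model $\theta_M$. The defender therefore pays only for the learner's own regret.

**Theorem 2.** *Let $u=M(a-K_Mx)$.*

1. *For every learner and every $T$, $\int_0^Tuu^{\mathrm T}=M\,\mathcal R_{\theta_M}(T)\,M^{\mathrm T}$.*
2. *If the learner's regret on $\theta_M$ is almost surely $o(T)$, then almost surely*
$$\frac1T\int_0^T\big(|a-K_Mx|^2+|u|^2\big)\to0,\qquad J_T\to\operatorname{tr}(P_MW).$$
3. *If $M\in\mathcal M$, the strategy is admissible.*

The ranges of $B_u$ and $B_a$ need not be related. The defender also does not need to know when the adversary collects its data.

## V. Optimality Analysis

A general strategy could imitate different models at different times, or save its energy and spend it in bursts. To show that none of this helps, we construct one learner that resists all strategies. It knows only $Q$, $R$ and $\alpha$. It is also deterministic, so the defender may know its exploration signal in advance.

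Put $\varepsilon=(1-\alpha)/5$. Let $t_1=3$ and
$$\ell_k=t_k^{1-2\varepsilon},\qquad t_{k+1}=t_k+\ell_k,\qquad I_k=[t_k,t_{k+1}),\qquad\lambda_k=\log t_k.$$
We call $I_k$ the $k$th epoch. A matrix $F$ is *$k$-tame* if $\|F\|\le\lambda_k$ and $\|e^{Fs}\|\le\lambda_ke^{-s/\lambda_k}$ for all $s\ge0$. Let $\phi(t)=\sqrt2\,(\sin t,\sin2t,\dots,\sin m_at)^{\mathrm T}$.

**Algorithm 1.** Apply $a=0$ on $[0,t_1)$. At each time $t_k$, do the following.

1. Compute the least-squares estimate
$$V_k=I+\int_0^{t_k}zz^{\mathrm T},\qquad\hat\theta_k=[\hat A_k\;\hat B_k]=\Big(\int_0^{t_k}dx\,z^{\mathrm T}\Big)V_k^{-1}.\tag{12}$$
2. Test whether $\hat\theta_k\in\Theta$, the norms of $\hat\theta_k,P_{\hat\theta_k},K_{\hat\theta_k}$ are at most $\lambda_k$, and $\hat A_k+\hat B_kK_{\hat\theta_k}$ is $k$-tame.
3. If the test is passed, set $K_k=K_{\hat\theta_k}$ and $\sigma_k^2=\alpha t_k^{\alpha-1}$. Otherwise set $K_k=0$ and $\sigma_k^2=t_k^{-\varepsilon}$.
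4. On $I_k$, apply $a=K_kx+\eta$ with $\eta=\sigma_kR^{-1/2}\phi$. If $\int_{t_k}^t|K_kx|^2$ reaches $t_k^{1-\varepsilon}$, cut off the feedback and apply $a=\eta$ for the rest of the epoch.

Run this learner against an arbitrary strategy. The next three lemmas hold almost surely on the event (6).

Let $\tilde\theta_k=\hat\theta_k-[A\;B_a]$, and let $\pi_k=\int_{I_k}|\tilde\theta_kz|^2$ be the prediction error. Call epoch $k$ *bad* if $\pi_k>t_k^{1-4\varepsilon}$. Call it *regular* if $k\ge2$ and neither $k$ nor $k-1$ is bad. The estimate may be far from the truth, but the defender can rarely make it predict badly.

**Lemma 1.** *We have $\tilde\theta_k=B_u\Delta_k+\Xi_k$, where*
$$\Delta_kV_k\Delta_k^{\mathrm T}\preceq\int_0^{t_k}uu^{\mathrm T},\qquad\operatorname{tr}(\Xi_kV_k\Xi_k^{\mathrm T})=O(\lambda_k).\tag{13}$$
*Only $O(\lambda_k)$ of the first $k$ epochs are not regular.*

In a regular epoch the noise excites every state direction, so the estimated closed loop must be close to the true one.

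**Lemma 2.** *In every sufficiently late regular epoch, the test is passed and there is no cutoff. Put $F_k=\hat A_k+\hat B_kK_k$. Along regular epochs,*
$$E_k:=F_k-(A+B_aK_k)\to0.$$
*Moreover, there is $c>0$ such that along regular epochs, uniformly in the vectors $p$ and $q$,*
$$\int_{I_k}(p^{\mathrm T}x+q^{\mathrm T}\eta)^2\ge(1-o(1))\,\ell_k\Big(\frac{c\,|p|^2}{\|F_k\|}+\sigma_k^2\,q^{\mathrm T}R^{-1}q\Big).\tag{14}$$

The accumulated exploration then converts the energy budget into a bound on the error in the input matrix.

**Lemma 3.** *There are matrices $M_k$ with $\hat B_k-B_a-B_uM_k\to0$ and $\operatorname{dist}(M_k,\mathcal M)\to0$.*

By Lemmas 2 and 3, the gains used in regular epochs are nearly self-confirming. The uniqueness in Theorem 1 now identifies them.

**Theorem 3.** *Algorithm 1 belongs to $\mathcal L_\alpha$. Against every strategy, the following hold almost surely on the event (6).*

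1. *The regular epochs fill all but $o(T)$ of $[0,T]$, and $\operatorname{dist}(K_k,\mathcal K)\to0$ along them.*
2. *For every $K\notin\mathcal K$, $\liminf_{T\to\infty}\frac1T\int_0^T|a-Kx|^2>0$.*
3. *$\liminf_{T\to\infty}J_T\ge J_{\mathcal B}$.*

Together, Theorems 2 and 3 solve Problem 1.

**Theorem 4.** *Let Assumptions 1–3 hold, let $\alpha\in(1/2,1)$, and let $\mathcal B$ be any budget.*

1. *The sustainable gains are exactly those in $\mathcal K$. Equivalently, $K$ is sustainable if and only if $A+B_aK$ is Hurwitz, the solution of*
$$(A+B_aK)^{\mathrm T}P+P(A+B_aK)+Q-K^{\mathrm T}RK=0\tag{15}$$
*is positive definite, and $P^{-1}K^{\mathrm T}R-B_a=B_uM$ for some $M\in\mathcal M$.*

2. *Let $M$ attain the minimum in (11). The admissible strategy $u=M(a-K_Mx)$ gives $J_T\to J_{\mathcal B}$ against every learner in $\mathcal L_\alpha$. Algorithm 1 obtains $\liminf J_T\ge J_{\mathcal B}$ against every admissible strategy. Both statements hold almost surely.*

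3. *If $m_u\le m_a$ and $\mathcal B=\{S:0\preceq S\preceq\Gamma^{-1}\}$, then $J_{\mathcal B}=\operatorname{tr}(P_\Gamma W)$, where $P_\Gamma$ is the stabilizing solution of*
$$A^{\mathrm T}P+PA+Q-P\big(B_u\Gamma^{-1}B_u^{\mathrm T}-B_aR^{-1}B_a^{\mathrm T}\big)P=0.\tag{16}$$
*Every $M=\Gamma^{-1/2}UR^{1/2}$ with $UU^{\mathrm T}=I$ is optimal.*

4. *If $m_u\le m_a$, then $J_{\mathcal B}$ is the minimum of $\operatorname{tr}(WY)$ over $S\in\mathcal B$ and symmetric $X,Y$ with*
$$\begin{bmatrix}Y&I\\I&X\end{bmatrix}\succeq0,\qquad\begin{bmatrix}AX+XA^{\mathrm T}+B_aR^{-1}B_a^{\mathrm T}-B_uSB_u^{\mathrm T}&X\\X&-Q^{-1}\end{bmatrix}\preceq0.\tag{17}$$
*For the total energy budget this is a semidefinite program.*

Equation (16) is the ARE of the full-information zero-sum game with running payoff $x^{\mathrm T}Qx+u^{\mathrm T}\Gamma u-a^{\mathrm T}Ra$ [2]. A worst-case defender secures its value with a feedback that acts forever. Against a learner, the deceiving defender secures the same value at zero average power. In the setting of item 3, multiplying the budget by $\kappa$ has the same effect as dividing the price of control by $\kappa$.

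**Remark 1.** Item 1 also settles other design objectives. For the target $\bar K$ considered in [1], the closest sustainable gain is found by minimizing $\|K_M-\bar K\|$ over $M\in\mathcal M$. We do not claim that this problem is convex, nor that (11) is convex when $m_u>m_a$.

## VI. Discussion

### A. On the Information Assumptions

In [1] it is immaterial whether the adversary knows $B_a$, and the defender measures only the state. For permanent deception, either change removes the defender's advantage.

**Proposition 1.** *Let Assumption 1 hold, and suppose that either*

*(a) the adversary is given $B_a$, or*

*(b) $u$ is a causal function of only the state history and a private random seed.*

*Then a variant of Algorithm 1 has the following properties. It satisfies (5), in case (a) on the models in $\Theta$ with input matrix $B_a$. Almost surely on the event $\int_0^T|u|^2=O(T^\alpha)$, it has $K_k\to K^\star$ along regular epochs and $\liminf J_T\ge\operatorname{tr}(P^\star W)$.*

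In case (b), the learner hides a fast random probe in the process noise. The proof lets the bandwidth of this probe grow without bound.

### B. On Other Learning Problems

The construction extends to three further settings. We prove no converse in any of them.

*Destabilizing attacks.* The proof of Theorem 2 needs only a self-confirming gain. Suppose that $A$ is Hurwitz and $B_uM=-B_a$ for some $M$. Then $K=0$ is self-confirming for every $R\succ0$, because $[A\;0]\in\Theta$. The attack is suppressed at vanishing power even if $K^\star$ does not exist.

*Minimizing regulators.* Let the learner choose $u$ to minimize the average of $x^{\mathrm T}Qx+u^{\mathrm T}R_uu$, and let its opponent apply $a=M(u-Nx)$. Put $D=B_aM$, and suppose that $P\succ0$ solves
$$A^{\mathrm T}P+PA+Q-P\big(B_uR_u^{-1}B_u^{\mathrm T}-DR_u^{-1}D^{\mathrm T}\big)P=0.$$
For $N=-R_u^{-1}(B_u+D)^{\mathrm T}P$, this equation can be rewritten as
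$$(A+B_uN)^{\mathrm T}P+P(A+B_uN)+Q+N^{\mathrm T}R_uN=0.$$
Hence $N$ is stabilizing and is the optimal regulator of $[A-DN\;\;B_u+D]$. As in Theorem 2, every regulator with sublinear regret on that model is driven to the average cost $\operatorname{tr}(PW)$ by an input of vanishing power.

*Nonlinear systems.* Consider $dx=(f(x)+g_u(x)u+g_a(x)a)dt+dw$ with running payoff $q(x)-|a|_R^2$, where $q\ge0$. Suppose that a $C^2$ function $\Phi\ge0$ and a constant $\rho$ solve the Isaacs equation
$$\tfrac12\operatorname{tr}(W\nabla^2\Phi)+\nabla\Phi^{\mathrm T}f+q+\tfrac14\nabla\Phi^{\mathrm T}\big(g_aR^{-1}g_a^{\mathrm T}-g_u\Gamma^{-1}g_u^{\mathrm T}\big)\nabla\Phi=\rho.$$
Put $\xi=\Gamma^{-1/2}g_u^{\mathrm T}\nabla\Phi$, fix a unit vector $v\in\mathbb R^{m_a}$, and set
$$M(x)=\Gamma^{-1/2}\frac{\xi}{|\xi|}v^{\mathrm T}R^{1/2},\qquad\mu(x)=\tfrac12R^{-1}(g_a+g_uM)^{\mathrm T}\nabla\Phi,$$
with $M=0$ where $\xi=0$. Under $u=M(x)(a-\mu(x))$, completing the square gives
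$$(q-|a|_R^2)\,dt+d\Phi=(\rho-|a-\mu|_R^2)\,dt+\nabla\Phi^{\mathrm T}dw.$$
For every nonexploding solution with $\mathbb E\int_0^T|a|^2<\infty$, localization and Fatou's lemma yield
$$\mathbb E\int_0^T|u|_\Gamma^2\le\mathbb E\int_0^T|a-\mu|_R^2\le\Phi(x(0))+\rho T-\mathbb E\int_0^T(q-|a|_R^2).$$
If the policy $\mu$ earns $\rho$ on average, the right side is the learner's expected regret on the system it sees, plus a constant.

## VII. Examples

### A. Case 1: A Shared Input Channel

Take $A=-1$, $B_u=B_a=Q=W=1$ and $R=4/3$. Equations (9) and (10) give
$$P_M=\frac{2}{2+\sqrt{1+3M^2}},\qquad K_M=\tfrac34(1+M)P_M.$$

| $M$ | Budget $M^2/R$ | Learned gain | Payoff | State variance |
|---|---|---|---|---|
| $0$ | $0$ | $1/2$ | $2/3$ | $1$ |
| $-1$ | $3/4$ | $0$ | $1/2$ | $1/2$ |
| $-\sqrt5$ | $15/4$ | $(1-\sqrt5)/4$ | $1/3$ | $0.382$ |
| $\sqrt5$ | $15/4$ | $(1+\sqrt5)/4$ | $1/3$ | $2.618$ |

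For $M=-\sqrt5$, the adversary ends up regulating the plant, and the variance falls below its attack-free value $1/2$. For $M=\sqrt5$, it earns the same payoff by overspending on its attack. Thus a low payoff does not by itself imply a small state, and the defender should use the freedom in $U$ in Theorem 4 to choose among the optimal designs.

### B. Case 2: Orthogonal Input Channels

Take
$$A=\begin{bmatrix}-2&-1\\1&-1\end{bmatrix},\quad B_a=\begin{bmatrix}1\\0\end{bmatrix},\quad B_u=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=3I,\quad W=I,\quad R=\Gamma=1.$$
Here the defender cannot cancel the attack at its input. An undeceived adversary earns $\operatorname{tr}P^\star\approx2.518$, and one that never attacks earns $13/6$.

Equation (16) gives $P_\Gamma=I$. The law $u=-(a-x_1+x_2)$ therefore holds every learner in $\mathcal L_\alpha$ to the payoff $2$, which is less than it would earn by not attacking. No strategy with energy at most $(1+o(1))T^\alpha$ enforces a lower payoff on all of them.

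## VIII. Conclusion

A defender that measures the attack can permanently deceive a no-regret LQ learner that knows neither system matrix, while spending only a constant multiple of that learner's regret. When the nominal optimal attack exists and regret and energy are of order $T^\alpha$, $1/2<\alpha<1$, the game Riccati equation describes every gain that can be sustained in this way.

The converse remains open for $\alpha=1/2$, for plants without a nominal optimal attack, and for nonlinear systems. The effect of a measurement delay against learners of bounded bandwidth is also open.

## References

[1] F. Fotiadis, A. Kanellopoulos, K. G. Vamvoudakis, and U. Topcu, "Deception against data-driven linear-quadratic control," arXiv:2506.11373, 2025.

[2] T. Başar and P. Bernhard, *H∞-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[3] Y. Ma, X. Zhang, W. Sun, and X. Zhu, "Policy poisoning in batch reinforcement learning and control," in *NeurIPS*, 2019.

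[4] Y. Huang and Q. Zhu, "Reinforcement learning for linear quadratic control is vulnerable under cost manipulation," arXiv:2203.05774, 2022.

[5] V. Digge, M. Vanelli, A. W. Al-Dabbagh, J. M. Hendrickx, and G. Bianchin, "Data poisoning attacks can systematically destabilize data-driven control synthesis," arXiv:2604.08392, 2026.

[6] K.-S. Jun, L. Li, Y. Ma, and X. Zhu, "Adversarial attacks on stochastic bandits," in *NeurIPS*, 2018.

[7] A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, and A. Singla, "Policy teaching via environment poisoning: Training-time adversarial attacks against reinforcement learning," in *ICML*, 2020.

[8] J. E. Aguilar Escamilla et al., "When can you poison rewards? A tight characterization of reward poisoning in linear MDPs," arXiv:2604.10062, 2026.

[9] Y.-C. Ho, P. B. Luh, and G. J. Olsder, "A control-theoretic view on incentives," *Automatica*, vol. 18, 1982.

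[10] W. Lin, P. R. Kumar, and T. I. Seidman, "Will the self-tuning approach work for general cost criteria?" *Systems & Control Letters*, vol. 6, 1985.

[11] J. W. Polderman, "A note on the structure of two subsets of the parameter space in adaptive control problems," *Systems & Control Letters*, vol. 7, 1986.

[12] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *ICML*, 2020.

[13] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[14] D. Fudenberg and D. K. Levine, "Self-confirming equilibrium," *Econometrica*, vol. 61, 1993.

[15] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, 1982.

[16] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," in *COLT*, 2011.

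[17] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proceedings of the IEEE*, vol. 105, 2017.

[18] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Clarendon Press, 1995.

[19] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[20] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

## Appendix

We use the following standard facts.

**Lemma 4.**

*(a) [18] If $F$ is Hurwitz and $H\succeq0$, then*
$$FZ+ZF^{\mathrm T}+H-ZQZ=0\tag{18}$$
*has exactly one solution $Z\succeq0$. This solution makes $F-ZQ$ Hurwitz and is continuous in $(F,H)$. It dominates every symmetric matrix that makes the left side of (18) positive semidefinite.*

*(b) [19] If $m$ is a continuous local martingale, then almost surely there is a finite $C$ with $|m_t|\le C(1+\langle m\rangle_t)^{1/2}\log(3+\langle m\rangle_t)$ for all $t$.*

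*(c) [19] Almost surely there is a finite $C$ with $|w(t)-w(s)|\le C(1+t-s)\log(3+t)$ for all $0\le s\le t$.*

Part (b) follows from a time change and the law of the iterated logarithm. Part (c) follows from the Gaussian tail of the maximum on unit intervals and the Borel–Cantelli lemma.

**Proof of Theorem 1.** Put $G=B_aR^{-1}B_a^{\mathrm T}$, $H=DR^{-1}D^{\mathrm T}$, $X^\star=(P^\star)^{-1}$ and $F=-(A+X^\star Q)$. The nominal ARE reads
$$AX^\star+X^\star A^{\mathrm T}+X^\star QX^\star+G=0.\tag{19}$$
Hence $(A+GP^\star)X^\star=X^\star F^{\mathrm T}$, so $F$ is Hurwitz.

The condition $0\prec P\preceq P^\star$ means that $X=P^{-1}$ equals $X^\star+Z$ with $Z\succeq0$. Multiplying (9) by $X$ on both sides and subtracting (19) shows that (9) is then equivalent to (18). Lemma 4(a) gives existence, uniqueness and continuity. The solution is stabilizing because
$$(A+(G-H)P)X=X(F-ZQ)^{\mathrm T}.$$

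Next, let $P$ be any symmetric matrix and define $K$ by (10). Expanding shows that the left side of (9), the left side of (15), and
$$(A-DK)^{\mathrm T}P+P(A-DK)+Q+K^{\mathrm T}RK\tag{20}$$
are all equal. Expression (20) is the left side of (1) for the model (8). If these expressions vanish, subtracting (15) from the nominal ARE gives
$$(A+B_aK)^{\mathrm T}(P^\star-P)+(P^\star-P)(A+B_aK)+(K-K^\star)^{\mathrm T}R(K-K^\star)=0.\tag{21}$$

Take the solution $0\prec P\preceq P^\star$ of (9). Suppose that $(A+B_aK)v=sv$ with $v\ne0$ and $\operatorname{Re}s\ge0$. Then (21) forces $(K-K^\star)v=0$. Thus $s$ is an eigenvalue of the Hurwitz matrix $A+B_aK^\star$, a contradiction. So $A+B_aK$, which is also the closed-loop matrix of (8) under $K$, is Hurwitz. Since (20) vanishes, $K$ is self-confirming with ARE solution $P$.

Conversely, let $K$ be self-confirming with ARE solution $P\succ0$. Then (10) holds, (20) vanishes, and $A+B_aK$ is Hurwitz. So $P$ solves (9), and (21) gives $P\preceq P^\star$. It is therefore the solution found above. ∎

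**Proof of Theorem 2.** Put $\delta=a-K_Mx$. By Theorem 1, the closed loop is that of the learner on $\theta_M\in\Theta$, whose optimal gain is $K_M$. Since $u=M\delta$, item 1 follows.

For item 2, we have $\int_0^T|\delta|^2=o(T)$ and
$$dx=\big((A+B_aK_M)x+(B_a+B_uM)\delta\big)dt+dw.$$
The drift matrix is Hurwitz, so the response to $\delta$ has energy $o(T)$. The rest of $x$ is an ergodic Ornstein–Uhlenbeck process. Hence $\frac1T\int_0^Txx^{\mathrm T}\to\Sigma$, where
$$(A+B_aK_M)\Sigma+\Sigma(A+B_aK_M)^{\mathrm T}+W=0.$$
By (15), $J_T\to\operatorname{tr}\big((Q-K_M^{\mathrm T}RK_M)\Sigma\big)=\operatorname{tr}(P_MW)$.

For item 3, item 1 and (5) give $T^{-\alpha}\int_0^Tuu^{\mathrm T}\preceq(1+o(1))MR^{-1}M^{\mathrm T}$. Dividing by $1+o(1)$ produces an element of $\mathcal B$, which proves (6). ∎

**Conventions for the remaining proofs.** We work on a sample path that satisfies (6), Lemma 4(c), and Lemma 4(b) for the finitely many martingales used below. We write $X_k\lesssim Y_k$ if $X_k\le\lambda_k^CY_k$ for all large $k$ under consideration. The constant $C$ may depend on the path.

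Note that $\alpha=1-5\varepsilon$, $\varepsilon<1/10$ and $t_{k+1}/t_k\to1$. Put $b_k=t_k^{1-3\varepsilon}$. In every epoch,
$$\int_{I_k}\big(|u|^2+|\eta|^2\big)=O(b_k).$$
The matrix $A$ is $k$-tame for all large $k$.

Suppose that $F$ is $k$-tame and that $dx=(Fx+g)dt+dw$ on an interval $[s_0,s_1]\subseteq[0,t_{k+1}]$. On this interval,
$$\begin{gathered}x(t)=e^{F(t-s_0)}x(s_0)+y(t)+h(t),\\\sup|y|\lesssim1,\qquad\sup|h|^2+\int|h|^2\lesssim\int|g|^2.\end{gathered}\tag{22}$$
Here $h$ is the response to $g$, and its bounds follow from the Cauchy–Schwarz and Young inequalities. The response to the noise is
$$y(t)=e^{F(t-s_0)}\big(w(t)-w(s_0)\big)-\int_{s_0}^tFe^{F(t-s)}\big(w(t)-w(s)\big)\,ds,$$
and its bound follows from Lemma 4(c).

**Proof of Lemma 1.** The cutoff guarantees that
$$\int_{I_k}|a|^2=O(t_k^{1-\varepsilon})=O(\ell_kt_k^\varepsilon).\tag{23}$$
Sum over epochs and apply (22) with $F=A$ on $[0,t_{k+1}]$. This gives
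$$\sup_{t\le t_{k+1}}|x|^2+\int_0^{t_{k+1}}|z|^2\lesssim t_k^{1+\varepsilon},\qquad\log\det V_{k+1}=O(\lambda_k).\tag{24}$$

Let $V(t)=I+\int_0^tzz^{\mathrm T}$ and $N(t)=\int_0^tdw\,z^{\mathrm T}-[A\;B_a]$. Substituting (3) into (12) gives the stated decomposition, with
$$\Delta_k=\Big(\int_0^{t_k}uz^{\mathrm T}\Big)V_k^{-1},\qquad\Xi_k=N(t_k)V_k^{-1}.$$
The Gram matrix of $(u,z)$ remains positive semidefinite when $I$ is added to its $z$-block. Its Schur complement gives the first part of (13).

For $\psi=\operatorname{tr}(NV^{-1}N^{\mathrm T})$, Itô's formula gives
$$d\psi=2(NV^{-1}z)^{\mathrm T}dw-|NV^{-1}z|^2dt+\operatorname{tr}(W)\,d\log\det V.$$
By Lemma 4(b), the integral of the first two terms is bounded above uniformly in time. So $\psi(t_k)=O(\lambda_k)$, which is the second part of (13).

By (6) and (13), $\operatorname{tr}(\tilde\theta_kV_k\tilde\theta_k^{\mathrm T})=O(t_k^\alpha)$. Let $\gamma_k$ be the largest eigenvalue of $V_k^{-1/2}(V_{k+1}-V_k)V_k^{-1/2}$. Then
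$$\pi_k=\operatorname{tr}\big(\tilde\theta_k(V_{k+1}-V_k)\tilde\theta_k^{\mathrm T}\big)\le\gamma_k\,O(t_k^\alpha).$$
A bad epoch has $\pi_k>t_k^{\alpha+\varepsilon}$. Every sufficiently late bad epoch therefore has $\gamma_k\ge1$ and $\det V_{k+1}\ge2\det V_k$. By (24), only $O(\lambda_k)$ of the first $k$ epochs are bad. Each of them makes at most two epochs irregular. ∎

**Proof of Lemma 2.** Put $F_k=\hat A_k+\hat B_kK_k$ if the test is passed, and $F_k=A$ otherwise. On $I_k$, define $y$ by $dy=F_ky\,dt+dw$ and $y(t_k)=0$. This process is adapted, and $|y|\lesssim1$ by (22).

*Step 1: State bounds.* If the test is passed, then until the cutoff
$$dx=(F_kx+g)\,dt+dw,\qquad g=\hat B_k\eta+B_uu-\tilde\theta_kz.$$
After a cutoff, and throughout an epoch with a failed test, the same equation holds with the matrix $A$ and with $g=B_a\eta+B_uu$.

If epoch $k$ is not bad, then $\int_{I_k}|g|^2\lesssim b_k$. Apply (22) before and after the cutoff, and use (24):
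$$|x(t_{k+1})|^2\lesssim e^{-2\ell_k/\lambda_k}|x(t_k)|^2+b_k\lesssim b_k.$$

If $k$ is regular, the same bound for epoch $k-1$ gives $|x(t_k)|^2\lesssim b_k$. By (22), the energy of $x-y$ up to the cutoff is then $\lesssim b_k$. The energy of $K_kx$ is thus $\lesssim\ell_k$, which is below $t_k^{1-\varepsilon}$ for large $k$. So there is no cutoff, and in late regular epochs
$$|x(t_k)|^2+|x(t_{k+1})|^2+\int_{I_k}|x-y|^2\lesssim b_k,\qquad\int_{I_k}|x|^2\lesssim\ell_k.\tag{25}$$

*Step 2: Excitation.* Let $k$ be regular and put $Y_k=\int_{I_k}yy^{\mathrm T}$. Apply Itô's formula to $yy^{\mathrm T}$ on $I_k$, and Lemma 4(b) to the entries of $\int_0^ty\,dw^{\mathrm T}$. This gives
$$\|F_kY_k+Y_kF_k^{\mathrm T}+\ell_kW\|\lesssim t_k^{1/2}.$$
Evaluate this matrix on a unit eigenvector for the least eigenvalue of $Y_k$. For large $k$ we obtain
$$\lambda_{\min}(Y_k)\ge\frac{\ell_k\lambda_{\min}(W)}{4\|F_k\|}.$$
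Since $xx^{\mathrm T}\succeq\frac12yy^{\mathrm T}-(x-y)(x-y)^{\mathrm T}$, (25) yields, with $c=\lambda_{\min}(W)/9$,
$$\int_{I_k}xx^{\mathrm T}\succeq\frac{c\,\ell_k}{\|F_k\|}\,I.$$

For $j=1,\dots,m_a$, integration by parts gives
$$(F_k-\mathrm ijI)\int_{I_k}e^{-\mathrm ijt}y=e^{-\mathrm ijt_{k+1}}y(t_{k+1}^-)-\int_{I_k}e^{-\mathrm ijt}dw.$$
Tameness implies $\|(F_k-\mathrm ijI)^{-1}\|\le\lambda_k^2$. By Lemma 4(b), $\|\int_{I_k}y\phi^{\mathrm T}\|\lesssim t_k^{1/2}$. Together with (25), this gives
$$\Big\|\int_{I_k}x\phi^{\mathrm T}\Big\|\lesssim\sqrt{b_k\ell_k}=\ell_kt_k^{-\varepsilon/2}.$$
Finally, $\int_{I_k}\phi\phi^{\mathrm T}=\ell_kI+O(1)$. Since $\|F_k\|\le\lambda_k$, the off-diagonal block of the Gram matrix of $(x,\phi)$ is negligible relative to the least eigenvalues of both diagonal blocks. This proves (14), whether or not the test is passed.

*Step 3: The test.* Suppose that the test fails in a late regular epoch. Then $a=\eta$, and (14) applied to the rows of $\tilde\theta_k$ gives
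$$t_k^{1-3\varepsilon}\|\tilde\theta_k\|^2\lesssim\pi_k\le t_k^{1-4\varepsilon},\qquad\text{so}\qquad\|\tilde\theta_k\|^2\lesssim t_k^{-\varepsilon}.\tag{26}$$
For large $k$, however, every estimate in a small fixed neighborhood of $[A\;B_a]\in\Theta$ passes the test. This is a contradiction.

So the test is passed, and $\tilde\theta_kz=E_kx+(\hat B_k-B_a)\eta$. Applying (14) to each row gives $\ell_k\|E_k\|^2\lesssim\pi_k$. Hence $\|E_k\|^2\lesssim t_k^{-2\varepsilon}$. ∎

**Proof of Lemma 3.** In a late regular epoch $j$,
$$p^{\mathrm T}x+q^{\mathrm T}a=(p+K_j^{\mathrm T}q)^{\mathrm T}x+q^{\mathrm T}\eta.$$
We have $\sum_{j<k}\alpha t_j^{\alpha-1}\ell_j=(1+o(1))t_k^\alpha$. By Lemma 1, the irregular epochs contribute only $O(\lambda_kt_k^{\alpha-2\varepsilon})$ to this sum. Summing (14) over the late regular epochs therefore gives
$$V_k\succeq(1-o(1))\,t_k^\alpha\begin{bmatrix}0&0\\0&R^{-1}\end{bmatrix}.\tag{27}$$

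The last regular epoch $j<k$ has $k-j=O(\lambda_k)$, so $t_j\ge t_k/2$ for large $k$. By (14), its contribution to the quadratic form of $V_k$ at $(p,q)$ is $\gtrsim\ell_k|p+K_j^{\mathrm T}q|^2$. Combine this with (27), $\|K_j\|\le\lambda_k$ and $\ell_k\ge t_k^\alpha$. We obtain $\lambda_{\min}(V_k)\gtrsim t_k^\alpha$, and then (13) gives
$$\|\Xi_k\|^2\lesssim t_k^{-\alpha}.\tag{28}$$

Let $M_k$ consist of the last $m_a$ columns of $\Delta_k$. By (28), $\hat B_k-B_a-B_uM_k\to0$. By (13) and (27),
$$(1-o(1))\,M_kR^{-1}M_k^{\mathrm T}\preceq t_k^{-\alpha}\int_0^{t_k}uu^{\mathrm T}.$$
Thus $M_k$ is bounded. By (6) and the compactness of $\mathcal B$, each of its limit points $M$ satisfies $MR^{-1}M^{\mathrm T}\preceq S$ for some $S\in\mathcal B$. Hence $M\in\mathcal M$. ∎

**Proof of Theorem 3.** *Item 1.* By Lemma 1, the irregular epochs that start before $T$ have total length $O(T^{1-2\varepsilon}\log T)$.

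In a late regular epoch, put $D_k=\hat B_k-B_a$ and $P_k=P_{\hat\theta_k}$. Then
$$\hat\theta_k=[(A+E_k)-D_kK_k\;\;\;B_a+D_k].$$
So $K_k$ is exactly self-confirming for $D_k$ on the plant $[A+E_k\;\;B_a]$. This plant lies in $\Theta$ for large $k$, because $E_k\to0$.

Consider any subsequence of regular epochs along which $M_k\to M$. By Lemma 3, $M\in\mathcal M$ and $D_k\to B_uM$. The uniqueness and continuity in Theorem 1 give $(P_k,K_k)\to(P_M,K_M)$. Since $M_k$ is bounded, it follows that along regular epochs
$$\operatorname{dist}(K_k,\mathcal K)\to0,\qquad\liminf\operatorname{tr}(P_kW)\ge J_{\mathcal B},\qquad\|F_k\|=O(1).\tag{29}$$

*Item 2.* Apply (14) to the entries of $a-Kx=(K_k-K)x+\eta$. By (29) and the compactness of $\mathcal K$, we get $\int_{I_k}|a-Kx|^2\ge c'\ell_k$ in all late regular epochs, for some $c'>0$. Now use item 1.

*Item 3.* In a late regular epoch, integrate (2) with $\theta=\hat\theta_k$ and $e=B_uu-\tilde\theta_kz$. The error terms are bounded as follows.

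- The boundary terms and $\int_{I_k}|\eta|_R^2$ are $\lesssim b_k$, by (25).
- The term containing $e$ is $\lesssim\sqrt{\ell_kb_k}$, by the Cauchy–Schwarz inequality.
- The stochastic term equals $2\operatorname{tr}(P_k\int_{I_k}dw\,x^{\mathrm T})$. It is $\lesssim t_k^{(1+\varepsilon)/2}$, by Lemma 4(b) and (24).

All three are $o(\ell_k)$. The payoff accumulated in the epoch is therefore $\ell_k(\operatorname{tr}(P_kW)+o(1))$.

By (23), each irregular epoch, as well as the unfinished epoch at time $T$, contributes at least $-O(T^{1-\varepsilon})$. There are $O(\log T)$ of these. Item 3 now follows from (29) and item 1.

*Membership in $\mathcal L_\alpha$.* The preceding arguments apply to any plant $\theta\in\Theta$ with $u=0$. In that case $\tilde\theta_k=\Xi_k$, and (24) and (28) give $\pi_k\lesssim t_k^{1+\varepsilon-\alpha}$. Since $\alpha>1/2$, this is eventually below $t_k^{\alpha+\varepsilon}$. So all late epochs are regular.

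By (28) and smoothness, $\|K_k-K_\theta\|^2\lesssim t_k^{-\alpha}$. With (25),
$$\int_0^T|a-K_\theta x-\eta|^2=O(T^{1-\alpha}\log^CT)=o(T^\alpha).$$
Since $\int_0^T\eta\eta^{\mathrm T}=T^\alpha(R^{-1}+o(1))$, condition (5) holds. ∎

**Proof of Theorem 4.** Every gain in $\mathcal K$ is sustainable by Theorem 2, and no other gain is sustainable by Theorem 3. The conditions in item 1 say that $P\succ0$, that $A+B_aK$ is Hurwitz, and that (10) and (15) hold with $D=B_uM$. Since the left side of (15) equals (20), this means that $K$ is self-confirming for $B_uM$, that is, $K=K_M$. This proves item 1. Item 2 follows directly from Theorems 2 and 3.

Suppose that $m_u\le m_a$. Then every $S\in\mathcal B$ equals $MR^{-1}M^{\mathrm T}$ for $M=S^{1/2}UR^{1/2}$ with $UU^{\mathrm T}=I$. By the proof of Theorem 1, $P_M=(X^\star+Z_S)^{-1}$, where $Z_S$ solves (18) with $H=B_uSB_u^{\mathrm T}$. The maximality in Lemma 4(a) shows that $Z_S$ is nondecreasing in $S$. This proves item 3.

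By Schur complements, (17) says that $X\succ0$, that $Y\succeq X^{-1}$, and that $X-X^\star$ makes the left side of (18) positive semidefinite. Lemma 4(a) then gives $X\preceq X^\star+Z_S$, so $Y\succeq P_M$. The choice $X=P_M^{-1}$, $Y=P_M$ is feasible. This proves item 4. ∎

**Proof of Proposition 1.** Suppose first that the learner has estimates $\check B_k$ with
$$\|\check B_k-B_a\|=o(1/\lambda_k).\tag{30}$$
Add the condition $\|\hat B_k-\check B_k\|\le1/\lambda_k$ to its test. The only place where we needed the test to be passed was after (26). There the new condition also holds, by (26) and (30). So the proofs of Lemmas 1–3 and Theorem 3 remain valid. They apply on the event $\int_0^T|u|^2=O(T^\alpha)$, since on it one of the budgets $\{S:0\preceq S\preceq jI\}$, $j\in\mathbb N$, is respected.

Now $D_k\to0$ along regular epochs, so $(P_k,K_k)\to(P^\star,K^\star)$ by Theorem 1. The payoff bound follows as in Theorem 3. In case (a), take $\check B_k=B_a$.

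In case (b), divide $I_k$ into equal slots of length $h_k\le t_k^{-4}$. At time $t_k$, draw private independent vectors $s_j$, uniform on $\{\pm1\}^{m_a}$, one for each slot. On slot $j$, add $\nu=t_k^{-1/4}s_j$ to $\eta$.

Since $|\nu|=o(\sigma_k)$, the signal $\eta+\nu$ retains the three properties of $\eta$ that we used. It is $O(\sigma_k)$, its Gram matrix on $I_k$ is $\sigma_k^2\ell_k(R^{-1}+o(1))$, and it satisfies (14) by the triangle inequality. It remains to prove (30) for
$$\check B_1=0,\qquad\check B_{k+1}=\frac{t_k^{1/2}}{\ell_k}\int_{I_k}dx\,\nu^{\mathrm T}.$$

Write $dx=(f+B_a\nu)dt+dw$, where $f=Ax+B_uu+B_a(a-\nu)$. Given the defender's seed and the history before $t_k$, the process $f$ on $I_k$ is a causal function of $x$ alone. Hoeffding's inequality with the Borel–Cantelli lemma, and Lemma 4(b), give respectively
$$\frac{t_k^{1/2}}{\ell_k}\int_{I_k}\nu\nu^{\mathrm T}=I+O(t_k^{-1}),\qquad\Big\|\int_{I_k}dw\,\nu^{\mathrm T}\Big\|\lesssim t_k^{1/4}.$$

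To bound $\int_{I_k}f\nu^{\mathrm T}$, use Girsanov's theorem to pass to a measure $\mathbb P_0$ under which $B_a\nu\,dt+dw$ is a Wiener increment on $I_k$. The law of the signs and of the past is unchanged, and $\mathbb E_0(d\mathbb P/d\mathbb P_0)^2\le e^{Ct_k}$ for a deterministic $C$.

Under $\mathbb P_0$, the equation for $x$ does not involve the signs. An equation with nondegenerate additive Wiener noise has at most one solution in law among those whose drift is almost surely square integrable [20, Ch. 7]. Hence, under $\mathbb P_0$, the signs are independent of $f$.

Let $f_j$ be the integral of $f$ over slot $j$, so that $\sum_j|f_j|^2\le h_k\int_{I_k}|f|^2$. By Hoeffding's inequality, any given entry of $\sum_jf_js_j^{\mathrm T}$ exceeds
$$t_k\Big(h_k\int_{I_k}|f|^2\Big)^{1/2}$$
in absolute value with $\mathbb P_0$-probability at most $2e^{-t_k^2/2}$. By the Cauchy–Schwarz inequality, its $\mathbb P$-probability is at most $\sqrt2\,e^{Ct_k/2-t_k^2/4}$, which is summable in $k$.

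Estimate (24) does not depend on the test, and it gives $\int_{I_k}|f|^2\lesssim t_k^{1+\varepsilon}$. The Borel–Cantelli lemma therefore yields $\int_{I_k}f\nu^{\mathrm T}=O(1)$. Altogether,
$$\|\check B_{k+1}-B_a\|\lesssim t_k^{2\varepsilon-1/4}\le t_k^{-1/20}.$$
This proves (30). The same argument applies to any plant in $\Theta$ with $u=0$, so the modified learner also satisfies (5). ∎
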